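# A Short Proof of the Adaptive Composition Theorem for Maximal Leakage for Binary Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary collects $n$ finite-valued observations of a secret bit, choosing each channel adaptively subject to a bound on its maximal leakage. Issa and Wagner showed that the resulting transcript can be simulated from the outputs of $n$ independent binary erasure channels, and deduced the exact worst-case leakage. We give a short, self-contained proof of both conclusions. Instead of simulating the stages one at a time, we multiply one pointwise lower bound per stage. The product gives both the leakage bound and a simulator that draws the whole transcript from one of three distributions. No degradation lemma or data processing inequality is used. The same argument allows history-dependent leakage bounds, provided that the corresponding erasure probabilities satisfy a product constraint along every transcript.**

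***Index Terms*—maximal leakage, adaptive composition, erasure channel, minorization**

## I. Introduction

Suppose an adversary queries a system holding a secret $X$ and receives answers $Y_1,\ldots,Y_n$, each query being chosen in light of the earlier answers. An *adaptive composition theorem* turns guarantees on the individual answers into a guarantee on the transcript $Y^n$. The guarantee considered here is maximal leakage [2]. For finite alphabets and an input of full support, it equals

$$\mathscr{L}(X\to Y)=\log\sum_{y}\max_{x}P_{Y|X}(y|x). \tag{1}$$

For binary $X$, Issa and Wagner [1] proved that independent erasure channels dominate every adaptive mechanism with the same per-stage leakage bounds.

Their proof simulates each stage from its own erasure channel and then chains the simulators. This is also the method of Kairouz *et al.* [3] and Murtagh and Vadhan [4] for differential privacy, and of Ghazi and Issa [5] under an added total variation constraint. The numerical bound in [1] corresponds to the case $\varepsilon=0$ of optimal $(\varepsilon,\delta)$-composition, and its non-adaptive form also appears in [6, Theorem 3]. A second line of work bounds total variation [7], Doeblin coefficients [8], and maximal leakage [9] over Bayesian networks by coupling copies of the network run on different inputs.

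In this paper, we prove the theorem of [1], including its Markov chain assertion, without either construction. The observation is that $n$ erasure channels with a common input either reveal that input or reveal nothing. It therefore suffices to find a single component, of the right weight, shared by the two transcript distributions. The chain rule supplies it.

The ingredients are not new. Splitting off a common component is Doeblin's minorization technique, and its connection to erasure channels is well known (see [8], [10, Lemma 6], and [1, Lemma 2]). The closest precedent we know for the central step is in the work of Whitehouse *et al.* [11] on approximate concentrated differential privacy. They write each transcript distribution as a weighted product of stagewise components plus one remainder, and then bound a Rényi divergence between the two products. In the present setting the two products can be taken equal, so the decomposition is itself the required simulator. Our contribution is the resulting proof.

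## II. Main Result

*Notation:* All alphabets are finite and logarithms are natural. For a channel $W$, we write $\mathscr{L}(W)$ for the right side of (1) with $P_{Y|X}=W$. An erasure channel with parameter $\alpha$ outputs the symbol $\bot$ with probability $\alpha$ and its input otherwise. For binary inputs it is denoted by $\mathrm{BEC}(\alpha)$.

**Definition 1** ([1])**.** *Let $\vec\ell=(\ell_1,\ldots,\ell_n)\in\mathbb{R}_+^n$. A channel*

$$P_{Y^n|X}(y^n|x)=\prod_{i=1}^n W_i(y_i|x,y^{i-1})$$

*is an $\vec\ell$-leakage adaptive mechanism ($\vec\ell$-LAM) if its stage channels satisfy*

$$\mathscr{L}\big(W_i(\cdot|\cdot,y^{i-1})\big)\le\ell_i\quad\text{for all } i \text{ and } y^{i-1}. \tag{2}$$

Histories of probability zero impose no restriction. If $y^{i-1}$ is impossible under some input, the two rows of $W_i(\cdot|\cdot,y^{i-1})$ for a binary $X$ can be made equal without changing $P_{Y^n|X}$.

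**Theorem 1** (Issa and Wagner [1])**.** *Let $X\in\{0,1\}$ have full support, and let $P_{Y^n|X}$ be an $\vec\ell$-LAM with $\vec\ell\in[0,\log 2]^n$. Given $X$, let $Z_1,\ldots,Z_n$ be independent with $P_{Z_i|X}=\mathrm{BEC}(2-e^{\ell_i})$. Then $(X,Y^n,Z^n)$ can be coupled so that $X-Z^n-Y^n$ is a Markov chain, and*

$$\mathscr{L}(X\to Y^n)\le\mathscr{L}(X\to Z^n)=\log\Big(2-\prod_{i=1}^n(2-e^{\ell_i})\Big). \tag{3}$$

The range of $\ell_i$ is printed as $[0,1]$ in [1], which is the range above measured in bits. For $\ell_i>\log 2$, the channel $\mathrm{BEC}(2-e^{\ell_i})$ is undefined. Such an $\ell_i$ can be replaced by $\log 2$, since no binary-input channel leaks more.

### A. Proof of Theorem 1

Put $\alpha_i=2-e^{\ell_i}$ and $\alpha=\prod_i\alpha_i$. Since $\min(a,b)+\max(a,b)=a+b$, every binary-input channel $W$ satisfies

$$\sum_y\min_x W(y|x)=2-e^{\mathscr{L}(W)}. \tag{4}$$

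By (2) and (4), the function $\min_x W_i(\cdot|x,y^{i-1})$ has total mass at least $\alpha_i$. Normalize it to a distribution $Q_i(\cdot|y^{i-1})$. (If the mass is zero, then $\alpha_i=0$ and any distribution will do.) Then $W_i\ge\alpha_iQ_i$ for both inputs, so

$$P_{Y^n|X}(y^n|x)\ \ge\ \alpha\, Q(y^n),\qquad Q(y^n):=\prod_{i=1}^nQ_i(y_i|y^{i-1}). \tag{5}$$

By the chain rule, $Q$ is a distribution. The difference between the two sides of the inequality thus has total mass $1-\alpha$, so there are distributions $R_0,R_1$ with

$$P_{Y^n|X=x}=\alpha Q+(1-\alpha)R_x. \tag{6}$$

Now generate $Y^n$ from $Z^n$ alone. If every $Z_i$ is erased, draw $Y^n$ from $Q$. Otherwise draw it from $R_z$, where $z$ is the first unerased symbol. Given $X=x$, the first case has probability $\alpha$, and in the second case $z=x$. Hence $Y^n$ has the conditional distribution (6), and this is the required coupling.

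Finally, the left side of (4) is at least $\alpha$ for $W=P_{Y^n|X}$, by (5). It equals $\alpha$ for $W=P_{Z^n|X}$, because only the all-erased word can occur under both inputs. This proves (3). ∎

### B. Comparison with Earlier Proofs

The proof in [1] first constructs a simulator for one stage, by way of an intermediate erasure channel and a further channel between two erasure channels. It installs such a simulator at every stage and history. It then interleaves the simulators with the $Z_i$ and sums over $z^n$ to verify the distribution of the transcript. The inequality in (3) comes from data processing. The elementary argument in [4, Section 3], which treats general $(\varepsilon,\delta)$, has the same structure.

Even with a streamlined one-stage lemma, that method needs residual distributions at every stage and history, and a verification that the simulators compose. The proof above has just two residuals, $R_0$ and $R_1$, defined by subtraction. There are no simulators to compose, and correctness is the identity (6). The only step beyond the case $n=1$ is the multiplication in (5).

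A proof along the lines of [7]–[9] would couple the runs for $X=0$ and $X=1$ stage by stage and use the coupling to bound their total variation distance. It would then need a separate degradation lemma to obtain the Markov chain. Inequality (5) exhibits the common component directly, so neither a joint distribution of two runs nor a coupling inequality is needed.

**Remark 1.** *The simulator in [1] is sequential: it produces $Y_i$ from $(Z_i,Y^{i-1})$. The theorem does not assert this property, and the simulator above does not have it in general.*

## III. History-Dependent Leakage Bounds

The proof uses the per-stage bounds only through their product, and it uses the binary alphabet only through (4). For any finite $\mathcal{X}$, define

$$\tau_i(y^{i-1})=\sum_{y}\min_{x\in\mathcal{X}}W_i(y|x,y^{i-1}).$$

For binary inputs, this is $2-e^{\ell}$, where $\ell$ is the leakage of stage $i$ after the history $y^{i-1}$.

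**Corollary 1.** *Let $X$ have full support on a finite alphabet, let $\alpha\in[0,1]$, and suppose that*

$$\prod_{i=1}^n\tau_i(y^{i-1})\ge\alpha\quad\text{for every } y^n. \tag{7}$$

*Let $Z$ be the output of an erasure channel with input $X$ and parameter $\alpha$. Then $X-Z-Y^n$ can be coupled as a Markov chain. If $X$ is binary, then also $\mathscr{L}(X\to Y^n)\le\log(2-\alpha)$.*

*Proof:* With $Q_i$ defined as before, $W_i(\cdot|x,y^{i-1})\ge\tau_i(y^{i-1})\,Q_i(\cdot|y^{i-1})$. Multiplying and using (7) gives (5), and hence (6), for every $x\in\mathcal{X}$. Draw $Y^n$ from $Q$ if $Z=\bot$ and from $R_Z$ otherwise. For binary $X$, the leakage bound follows from (4) and (5). ∎

For example, let $X$ be binary, let $0<\alpha<1$, and let $Y_1$ be a fair coin independent of $X$. The coin selects one of $Y_2,Y_3$ to be the output of a $\mathrm{BEC}(\alpha)$, and the other is constant. The best bound available from Theorem 1 with these three stages is $\log(2-\alpha^2)$, whereas Corollary 1 gives the exact value $\log(2-\alpha)$.

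Constraints of the form (7) belong to the study of fully adaptive composition and privacy filters [11], [12]. We claim no priority for the corollary, and record it because it requires no further argument.

## References

[1] I. Issa and A. B. Wagner, "An adaptive composition theorem for maximal leakage for binary inputs," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2022, doi: 10.1109/ISIT50566.2022.9834392.

[2] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, pp. 1625–1657, 2020.

[3] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 4037–4049, 2017.

[4] J. Murtagh and S. Vadhan, "The complexity of computing the optimal composition of differential privacy," arXiv:1507.03113.

[5] E. Ghazi and I. Issa, "Total variation meets differential privacy," arXiv:2311.01553.

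[6] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso, "Bayes security: A not so average metric," arXiv:2011.03396.

[7] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," arXiv:1508.06025.

[8] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475.

[9] A. Makur and J. Singh, "Bounds on maximal leakage over Bayesian networks," arXiv:2512.04955.

[10] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507.

[11] J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu, "Fully adaptive composition in differential privacy," arXiv:2203.05481.

[12] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer, "Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity," arXiv:2602.15815.
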